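# Optimal nonparametric estimation of marginal treatment effects with polygenic instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

A genetic risk score changes the behaviour of few people, so Mendelian randomization estimates of population-wide effects usually rest on an assumed shape for the marginal treatment effect (MTE) curve. We show that the polygenic nature of treatment choice can replace that assumption, and we determine how much information it supplies. Consider a liability threshold model with heritability $h^2$, a score that explains a share $r^2$ of liability, and possibly misreported treatment. The minimax mean squared error is $n^{-a+o(1)}$, with $a=a(r,h)$ given in closed form. The same exponent governs the average treatment effect, the effects on the treated and untreated, selection on gains, and the entire MTE curve. For weak scores, $a\sim\log\frac{1+h^2}{1-h^2}\big/\log\frac1{r^2}$, whereas without unmeasured polygenic variation the exponent is at most $2r^2$. We also find the exact logarithmic asymptotics of the risk for the average effects when the weights of $K\gg n$ variants are unknown, with no normality assumption. Consistent estimation is then possible if and only if $K\le n^{1+o(1)}$, although the weights themselves cannot be learned.

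## 1 Introduction

Whether heavy drinking does most harm to the people most inclined to it is a question about the whole population. A genetic instrument speaks directly only about the few people whose drinking it changes. Using one to answer such a question requires extrapolation.

Patel, DiTraglia and Burgess (2026) extrapolate with the MTE framework of Heckman and Vytlacil (2005). They leave the propensity score nonparametric and study estimators designed to be insensitive to its estimation error. Their score moves the propensity to drink over a narrow range, so the step to population effects is carried by a linear or polynomial specification of the MTE curve. We ask what a weak genetic instrument can reveal without such a specification.

Earlier work offers three routes. The first restricts heterogeneity, either parametrically (Brinch et al., 2017) or through homogeneity-type conditions (Wang and Tchetgen Tchetgen, 2018; Hartwig et al., 2026). Recent weak-instrument theory is of this kind: Ren (2026) treats finite-dimensional MTE models, and Han et al. (2026) treat nonparametric models with a separable error. The second route reports bounds (Mogstad et al., 2018; Tan et al., 2026). The third, identification at infinity, uses people whose propensity score is almost zero or one (Heckman, 1990; Andrews and Schafgans, 1998; Khan and Tamer, 2010). A weak genetic score produces no such people in a realistic sample.

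Our starting point is that a risk score captures only part of the heritability of a polygenic trait. The remainder is a sum of many small inherited contributions, classically modelled as normal (Fisher, 1918; Falconer, 1965), and it forms part of the unobserved reluctance to take treatment. People at the margin of treatment are therefore a mixture of all environmental types, and the score shifts this mixture in a known way.

Theorem 1 gives the resulting minimax exponent in closed form, uniformly over instrument strength. It implies that the whole MTE curve can be estimated consistently even when the propensity scores in the sample collapse to a single point. Theorem 2 treats unknown weights on more variants than there are observations. There no normal component is assumed, because the part of the score that cannot be learned plays its role.

Several ingredients have precedents. Eckles et al. (2020) use exogenous noise to identify effects in regression discontinuity designs. Our inverse problem is related to Berkson regression (Delaigle et al., 2006; Meister, 2010) and to analytic extrapolation (Demanet and Townsend, 2019). Carrasco and Florens (2011) diagonalize normal convolution in weighted spaces. To our knowledge, the use of polygenicity for MTE extrapolation and both minimax theorems are new. All proofs are in the Supplementary Material.

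## 2 Model and Estimands

### 2.1 Model

Let $Y_0,Y_1$ be potential outcomes and let $Y=Y_A$. Treatment is chosen according to

$$A=I\{rZ+W>U\}.\tag{1}$$

Here $Z$ is the observed risk score, $W$ is the unobserved *polygenic background*, and $U$ collects all other influences. Let $0<r\le h<1$, and put $\tau^2=h^2-r^2$ and $\sigma^2=1-h^2$. Fix $B\ge1$ and $\bar\varepsilon\in[0,1/4]$. The model $\mathcal M(r,h)$ consists of the distributions that can be represented by (1) under the following conditions.

* **(A1)** $Z\sim N(0,1)$ is independent of $(W,U,Y_0,Y_1)$.
* **(A2)** $W\sim N(0,\tau^2)$ is independent of $U$, and $E[Y_j\mid U,W]=\mu_j(U)+\nu_j(U)W$ for $j=0,1$, where $\mu_j,\nu_j$ are unknown measurable functions.
* **(A3)** $|EU|\le B$ and $Ee^{t(U-EU)}\le e^{\sigma^2t^2/2}$ for all real $t$. Also $Ee^{|Y_j|}\le3$ for $j=0,1$.
* **(A4)** Given all other variables, the reported binary treatment $A^*$ differs from $A$ with probability $\varepsilon_A$, for unknown $\varepsilon_0,\varepsilon_1\in[0,\bar\varepsilon]$.

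We observe $n$ independent copies of $(Z,A^*,Y)$. A covariate such as sex can be handled by stratification.

If $U$ is normal with variance $\sigma^2$, then $h^2$ is the heritability of liability and $r^2$ is the share of liability explained by the score. In general the law of $U$ is unknown and may have atoms, so the propensity score is nonparametric. The bound on the outcomes requires exponential tails and fixes their units.

Condition (A2) is the substantive addition to the generalized Roy model. It does not require the background to be a valid instrument, since $\nu_j$ allows direct genetic effects that vary with the environment. It also places no smoothness or shape restriction on how outcomes depend on $U$. The case $h=r$ is the model with no background.

### 2.2 Marginal Treatment Effects and Target Estimands

Suppose $h>r$. Write $\pi(z)=P(A=1\mid Z=z)$ and $m(z)=E[Y\mid Z=z]$. The reluctance $V=\pi((U-W)/r)$ is uniform on $(0,1)$, and $A=I\{\pi(Z)>V\}$. The MTE curve $\theta_{\rm MTE}(v)=E[Y_1-Y_0\mid V=v]$ satisfies

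$$\theta_{\rm MTE}(\pi(z))=m'(z)/\pi'(z).\tag2$$

We consider the same four scalar targets as Patel et al. (2026). The average effects in the population (ATE), among the treated (ATT) and among the untreated (ATU) are

$$\theta_J=\frac{\int m'(z)\Omega_J(z)\,dz}{\int\pi'(z)\Omega_J(z)\,dz},\qquad \Omega_{\rm ATE}=1,\quad\Omega_{\rm ATT}=1-\Phi,\quad\Omega_{\rm ATU}=\Phi,\tag3$$

where $\Phi$ is the standard normal distribution function. Average selection on gains is $\theta_{\rm ASG}=\theta_{\rm ATT}-\theta_{\rm ATU}$.

For any of these five estimands, the minimax risk is

$$R_n(r,h)=\inf_{\hat\theta}\ \sup_{\mathcal M(r,h)}E|\hat\theta-\theta|^2 .$$

For the MTE curve, $|\cdot|$ is the $L^1$ norm over the whole interval $(0,1)$.

## 3 Optimal Estimation

We begin with a benchmark that quantifies the familiar difficulty of identification at infinity.

**Proposition 1 (No polygenic background).** *Let $L_0=\frac{2r^2}{1+r^2}\log n$. For the ATE, $R_n(r,r)\ge c(1+L_0)^{-1}e^{-L_0}$ for an absolute constant $c>0$.*

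Without a background, the exponent is thus at most $2r^2/(1+r^2)$, and consistency requires $r^2\log n\to\infty$.

### 3.1 Estimation with a Given Risk Score

For $r<h$, define

$$\eta=\operatorname{arcosh}\frac{h^2+r^4}{r^2(1+h^2)},\qquad \xi=\operatorname{arcosh}\frac{h^2-r^4}{r^2(1-h^2)},\qquad a(r,h)=1-\frac\eta\xi .\tag4$$

Let $\rho=\tanh(\eta/2)$, and let $H_k$ be the Hermite polynomials that are orthonormal under $N(0,1)$. Put

$$e_k(z)=\rho^{-1/4}H_k(z/\sqrt\rho)\,e^{-(1/\rho-1)z^2/4},\qquad w_k(z)=ze_k(z)-e_k'(z).$$

We estimate $m'$ by

$$\hat m'=\sum_{0\le k<N}\hat\gamma_ke_k,\qquad\hat\gamma_k=\frac1n\sum_{i=1}^nY_iw_k(Z_i),\qquad N=\Big\lfloor\frac{\log n}\xi\Big\rfloor.\tag5$$

To estimate $\pi'$, apply (5) to $A^*$ in place of $Y$, take the absolute value, and rescale it to a probability density $\hat p$. If the series vanishes identically, let $\hat p$ be the standard normal density. Let $\hat\pi$ be the distribution function of $\hat p$. We substitute $(\hat m',\hat p,\hat\pi)$ into (2) and (3), and clip the scalar estimates to a fixed interval that contains all values possible under the model.

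**Theorem 1 (Minimax risk with a given score).** *Fix $0<r_0<h<1$. There are constants $c,C>0$, depending only on $(h,r_0,B,\bar\varepsilon)$, such that for all $n\ge2$, all $0<r\le r_0$, and each of the ATE, ATT, ATU, ASG and the MTE curve,*

$$\frac{c\,e^{-\kappa L}}{\sqrt{1+L}}\ \le\ R_n(r,h)\ \le\ e^{-L+C\sqrt{1+L}},\qquad L=a(r,h)\log n .$$

*Here $\kappa=1$ if $\bar\varepsilon>0$, and $\kappa=(1+r^2)/(1-r^2)$ if $\bar\varepsilon=0$. The estimator based on (5) attains the upper bound.*

So $R_n=n^{-a(r,h)+o(1)}$ as soon as any misreporting is allowed. If treatment is known to be reported without error, the theorem determines the exponent up to the factor $\kappa$, which is about $1.02$ when $r^2=0.01$. The lower bound holds even if the propensity score and misreporting rates are known and the outcome is binary. As $h\downarrow r$, the exponent tends to the benchmark $2r^2/(1+r^2)$.

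Because the constants do not depend on $r$, the theorem covers weak instruments, where the factor $\kappa$ no longer matters.

**Corollary 1 (Weak scores).** *Fix $h$ and $\bar\varepsilon\ge0$, and let $r=r_n\to0$. Then $R_n\to0$ if and only if $r_n=n^{-o(1)}$. In that case*

$$R_n=\left(\frac{1-h^2}{1+h^2}\right)^{(1+o(1))\log n/\log(1/r_n^2)}.$$

For example, take $r_n=1/\log n$. Since $\pi'\le Cr_n$, the propensity scores in the sample span an interval of length $O_p(1/\sqrt{\log n})$. The share of compliers between the lowest and highest observed scores therefore vanishes. Even so, the MTE curve is consistently estimated on all of $(0,1)$. Without the background, Proposition 1 rules out consistency even for the ATE.

The parameters need not be known exactly. Lemma 6 shows that the upper bound for $(r',h')$ remains valid whenever $r'\le r$ and $h'/r'\le h/r$. For the scalar targets, $h$ can be dispensed with altogether.

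**Corollary 2 (Unknown heritability).** *Fix $r$. For each scalar target there is an estimator, not depending on $h$, such that for every $h\in(r,1)$ and $\epsilon>0$,*

$$\sup_{\mathcal M(r,h)}P\big(|\hat\theta-\theta|>n^{-a(r,h)/2+\epsilon}\big)\to0 .$$

### 3.2 Estimation with Unknown Genetic Weights

We now drop the normal background and ask the analyst to build the score. Let $G=(G_1,\dots,G_K)$ be independent standardized genotypes, each with mean zero, variance one and $|G_j|\le B$. Suppose that $G$ is independent of $(U,Y_0,Y_1)$, that (A3) holds, and that

$$A=I\{\beta^\top G>U\},\qquad\|\beta\|_2=h,\qquad\|\beta\|_\infty\le B/\sqrt K .\tag6$$

The weights $\beta$ are unknown and $h\in(0,1)$ is fixed. This is a generalized Roy model with valid instruments and unrestricted effect heterogeneity. Let $R_{n,K}$ be the minimax risk for any of the four scalar targets, based on $n$ copies of $(G,A,Y)$.

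**Theorem 2 (Minimax risk with unknown weights).** *Let $n\to\infty$ and $K/n\to\infty$.*

*(i) If $\log K/\log n\to1$, then*

$$R_{n,K}=\left(\frac{1-h^2}{1+h^2}\right)^{(1+o(1))\log n/\log(K/n)}\longrightarrow0 .$$

*(ii) If $\liminf\log K/\log n>1$, then $\liminf R_{n,K}>0$.*

*The lower bounds hold for every admissible genotype distribution, even if it and the law of $U$ are known.*

Since observations can be discarded, it follows that for any $K\to\infty$ consistent estimation is possible if and only if $K\le n^{1+o(1)}$. By comparison, a constant effect in a linear model can be estimated when $K=o(n^2)$ (Mikusheva and Sun, 2022).

In the regime of part (i), no estimated score is guaranteed a nonvanishing correlation with the true one (Lemma 8). A score built from marginal associations explains a share of liability of order $n/K$, as in Daetwyler et al. (2008). Theorem 2 shows that splitting the sample and applying (5) to this very weak score attains the optimal constant in the exponent. No other use of the genotypes can improve that constant.

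## 4 Numerical Illustration

Table 1 evaluates the exponent (4). The first column is the limit imposed by Proposition 1.

| $r^2$ | No background | $h^2=0.2$ | $h^2=0.5$ | $h^2=0.8$ |
|---|---|---|---|---|
| 0.001 | 0.002 | 0.065 | 0.145 | 0.244 |
| 0.01 | 0.020 | 0.104 | 0.207 | 0.329 |
| 0.05 | 0.095 | 0.172 | 0.297 | 0.433 |

Table 1. Minimax exponents for mean squared error.

For $r^2=0.01$ and $h^2=0.5$, the background raises the exponent about tenfold. The rate is still slow. At $n=294{,}563$, the sample size of Patel et al. (2026), rule (5) keeps only two terms. This suggests that narrow intervals for population effects at biobank sample sizes continue to owe much to functional form.

## 5 Conclusion

The heritability that a risk score fails to capture is informative about people whom the score does not move. It lowers the strength needed for nonparametric extrapolation from at least $r^2\gg1/\log n$ to $r^2=n^{-o(1)}$, and it sets the optimal rate through (4). The same law holds when the score must be learned, with $n/K$ in place of $r^2$.

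The results require a valid score and either (A2) or (6). We have not determined the exact exponent for fixed $r$ when misreporting is excluded, or for $K$ proportional to $n$.

## References

Andrews, D. W. K. and Schafgans, M. (1998). Semiparametric estimation of the intercept of a sample selection model. *Rev. Econ. Stud.* 65.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brinch, C., Mogstad, M. and Wiswall, M. (2017). Beyond LATE with a discrete instrument. *J. Polit. Econ.* 125.

Carrasco, M. and Florens, J.-P. (2011). A spectral method for deconvolving a density. *Econometric Theory* 27.

Daetwyler, H., Villanueva, B. and Woolliams, J. (2008). Accuracy of predicting the genetic risk of disease using a genome-wide approach. *PLoS ONE* 3.

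Delaigle, A., Hall, P. and Qiu, P. (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *J. R. Stat. Soc. B* 68.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Falconer, D. S. (1965). The inheritance of liability to certain diseases, estimated from the incidence among relatives. *Ann. Hum. Genet.* 29.

Fisher, R. A. (1918). The correlation between relatives on the supposition of Mendelian inheritance. *Trans. R. Soc. Edinb.* 52.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.

Han, S., Lane, S. and Sokullu, S. (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.

Hartwig, F. P., Davies, N. M. and Davey Smith, G. (2026). Towards more plausible point-identifying assumptions in two-sample Mendelian randomization. arXiv:2609.30640.

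Heckman, J. (1990). Varieties of selection bias. *Am. Econ. Rev.* 80.

Heckman, J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* 12.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Meister, A. (2010). Nonparametric Berkson regression under normal measurement error and bounded design. *J. Multivariate Anal.* 101.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.* 89.

Mogstad, M., Santos, A. and Torgovitsky, A. (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica* 86.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

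Patel, A., DiTraglia, F. J. and Burgess, S. (2026). Efficient semiparametric estimation of marginal treatment effects with genetic instrumental variables. arXiv:2603.08871.

Ren, M. (2026). Extrapolating LATE with weak IVs. arXiv:2512.23854.

Tan, J., Blanchet, J. and Syrgkanis, V. (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Stat. Soc. B* 80.

# Supplementary Material

## Notation and Preliminaries

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $(h,r_0,B,\bar\varepsilon)$. Write $\phi_s$ for the $N(0,s^2)$ density, $\phi=\phi_1$, $\bar\Phi=1-\Phi$ and $\Delta=Y_1-Y_0$. The norm $\|\cdot\|_1$ is taken with respect to Lebesgue measure. Put

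$$\lambda=e^{-\xi/2},\qquad\delta=\xi-\eta,\qquad\omega=\tanh\frac\xi2=\frac{1-\lambda^2}{1+\lambda^2},\qquad b^2=\frac{2\omega(1-r^2)}{\sigma^2\tau^2}.$$

The identity $\tanh^2(x/2)=(\cosh x-1)/(\cosh x+1)$ and (4) give

$$\rho^2=\frac{\tau^2(1-r^2)}{(h^2+r^2)(1+r^2)},\qquad\omega^2=\frac{\tau^2(1+r^2)}{(h^2+r^2)(1-r^2)}.\tag{S1}$$

Hence $\delta>0$. As $r\to0$, we have $\delta\to\log\frac{1+h^2}{1-h^2}$ and $\xi=\log(1/r^2)+O(1)$. By continuity, uniformly in $r\le r_0$,

$$\rho\asymp b\asymp\delta\asymp1,\qquad1-\rho\asymp e^{-\eta}\asymp\lambda^2\asymp r^2.\tag{S2}$$

Recall that $H_k'=\sqrt kH_{k-1}$ and $xH_k=\sqrt{k+1}H_{k+1}+\sqrt kH_{k-1}$. The functions $\varphi_k(x)=H_k(x)e^{-x^2/4}$ are a complete orthogonal system in $L^2(\mathbb R)$, and $|\varphi_k|\le1$ (Indritz, 1961). Mehler's formula states that, for $0<s<1$,

$$\sum_{k\ge0}s^k\varphi_k(x)\varphi_k(y)=\frac1{\sqrt{1-s^2}}\exp\frac{4sxy-(1+s^2)(x^2+y^2)}{4(1-s^2)}.\tag{S3}$$

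Since $e_k(z)=\rho^{-1/4}e^{z^2/4}\varphi_k(z/\sqrt\rho)$, the $e_k$ are an orthonormal basis of $L^2(\phi)$. The recurrences give

$$w_k=\frac{(1+\rho)\sqrt{k+1}\,e_{k+1}-(1-\rho)\sqrt k\,e_{k-1}}{2\sqrt\rho}.\tag{S4}$$

We use four standard results.

* **Two-point bound.** If two laws for one observation have $\chi^2$ divergence at most $1/n$, the minimax risk is at least an absolute constant times the squared difference of their estimands.
* **Berry–Esseen** (Bentkus, 2005). Let $X_j$ be independent centred vectors in $\mathbb R$ or $\mathbb R^2$ whose sum has covariance $\Sigma$. On every convex set, the law of the sum differs from $N(0,\Sigma)$ by at most $C\sum_jE\|\Sigma^{-1/2}X_j\|^3$.
* **Convex concentration** (Boucheron et al., 2013, Theorem 6.10). If $X$ has independent coordinates in $[-B,B]$ and $F$ is convex and $l$-Lipschitz, then $P(F(X)>EF(X)+t)\le e^{-t^2/(8B^2l^2)}$ for $t>0$.
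* **Van Trees** (Gill and Levit, 1995). If a regular family indexed by $t\in[-1,1]$ has Fisher information at most $I$, the minimax mean squared error for $t$ is at least $1/(I+10)$.

## Useful Lemmas

**Lemma 1.** *Let $\mathcal K(z,u)=r\phi_\tau(u-rz)$ and $f_k(u)=e^{u^2/(2\sigma^2)}\varphi_k(bu)$. For some $\alpha\asymp r$,*

$$\mathcal K(z,u)=\alpha\sum_{k\ge0}\lambda^ke_k(z)f_k(u).$$

*Proof.* By (S1), $\rho\omega=\tau^2/(h^2+r^2)$ and $1-\omega^2=2r^2\sigma^2/\{(h^2+r^2)(1-r^2)\}$. Take $s=\lambda$, $x=z/\sqrt\rho$ and $y=bu$ in (S3). Comparing the coefficients of $z^2$, $u^2$ and $zu$, the negative of the exponent is

$$\frac{x^2+y^2-2\sqrt{1-\omega^2}\,xy}{4\omega}=\frac{z^2}4+\frac{u^2}{2\sigma^2}+\frac{(u-rz)^2}{2\tau^2}.$$

The claim follows with $\alpha=r\phi_\tau(0)\rho^{1/4}\sqrt{1-\lambda^2}$. ∎

**Lemma 2.** *For $0<t<1$,*

$$|\varphi_k(x)|\le t^{-1/4}\Big(\frac{1+t}{1-t}\Big)^{k/2}e^{-tx^2/4}.\tag{S5}$$

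*Moreover, $\|e_k\|_1\le C\sqrt{k+1}\,r^{-1}e^{k\eta/2}$.*

*Proof.* For (S5), take $y=x$ and $s=(1-t)/(1+t)$ in (S3), keep one term, and use $1-s^2\ge t$.

Next, $\|e_k\|_1=\rho^{1/4}\int e^{\rho x^2/4}|\varphi_k(x)|\,dx$. Apply (S5) with $t=\rho+(1-\rho)/(k+2)$. Since $(1+\rho)/(1-\rho)=e^\eta$, the power in (S5) is at most $Ce^{k\eta/2}$. The remaining Gaussian integral is at most $C(t-\rho)^{-1/2}\le C\sqrt{k+1}/r$. ∎

**Lemma 3.** *Under $\mathcal M(r,h)$, let $\gamma_k=E[Yw_k(Z)]$. For any $N\ge0$ and any estimates with $E(\hat\gamma_k-\gamma_k)^2\le\epsilon^2$ for $k<N$,*

$$\Big(E\Big\|\sum_{k<N}\hat\gamma_ke_k-m'\Big\|_1^2\Big)^{1/2}\le e^{-N\delta/2+C\sqrt{N+1}}\big(1+\epsilon e^{N\xi/2}\big).$$

*Proof.* Let $\mu=\mu_1-\mu_0$ and $\nu=\nu_1-\nu_0$. We have $m(z)=EY_0+E[\Delta I\{W>U-rz\}]$. Differentiating, and using $(u-rz)\mathcal K=-\tau^2\partial_u\mathcal K$,

$$m'(z)=E\big[\mu(U)\mathcal K(z,U)-\tau^2\nu(U)\partial_u\mathcal K(z,U)\big].$$

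Both $m$ and $m'$ are bounded. Gaussian integration by parts and Lemma 1 give

$$\gamma_k=E[m'(Z)e_k(Z)]=\alpha\lambda^kE\big[\mu(U)f_k(U)-\tau^2\nu(U)f_k'(U)\big].\tag{S6}$$

We first bound $f_k$. By (S1), $2/(b^2\sigma^2)=\{(h^4-r^4)/(1-r^4)\}^{1/2}\le h^2$. So (S5) with $t=h^2$ gives $\sup|f_k|\le e^{C(k+1)}$. Combining this with $|\varphi_k|\le1$,

$$|f_k(u)|\le\exp\{\min(|u|,R)^2/(2\sigma^2)\},\qquad R=C\sqrt{k+1}.$$

Condition (A3) implies $P(|U|>u)\le2e^{-(u-B)_+^2/(2\sigma^2)}$. Therefore

$$E|f_k(U)|\le1+\int_0^R\frac{2u}{\sigma^2}e^{Bu/\sigma^2}du\le e^{C\sqrt{k+1}}.$$

Let $X=E[|\Delta|\mid U]$, so that $Ee^{X/2}\le3$. Then $|\mu(U)|\le X$. Also $|\nu(U)|\le CX$, because $\nu(U)=E[\Delta\operatorname{sign}W\mid U]/E|W|$. Splitting at $X=C'(k+1)$ for a large constant $C'$, and using the two bounds on $f_k$, gives $E[X|f_k(U)|]\le e^{C\sqrt{k+1}}$. The recurrences give $|f_k'|\le C\sqrt{k+1}(|f_{k-1}|+|f_{k+1}|)$, with $f_{-1}=0$. So (S6) yields $|\gamma_k|\le r\lambda^ke^{C\sqrt{k+1}}$.

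By Lemma 2, $|\gamma_k|\|e_k\|_1\le e^{-k\delta/2+C\sqrt{k+1}}$. The $L^2(\phi)$ expansion $m'=\sum\gamma_ke_k$ thus also converges in $L^1(\mathbb R)$, and its tail from $N$ has norm at most $e^{-N\delta/2+C\sqrt{N+1}}$. By Minkowski's inequality, the estimation error contributes at most $\epsilon\sum_{k<N}\|e_k\|_1\le C\epsilon N^{3/2}e^{N\eta/2}$, where we used $r^{-1}\asymp e^{\eta/2}$. Since $\eta=\xi-\delta$, the result follows. ∎

**Lemma 4.** *Let $\mathcal E=\|\hat m'-m'\|_1+\|\hat p-\pi'\|_1$. Each scalar estimate has error at most $C\mathcal E$. For every $R\ge1$, the estimated MTE curve has $L^1$ error at most $CR^C\mathcal E+Ce^{-cR^2}$.*

*Proof.* We have $P(A=1)=E\Phi(-U/h)\in[c,1-c]$. So the denominators in (3) are bounded below and the scalar targets are bounded. With clipping, this proves the first claim.

Let $\vartheta=m'/\pi'$ and $s=rz$. Then $\vartheta(z)=E_s[\mu(U)+\nu(U)(U-s)]$, where $E_s$ reweights the law of $U$ by $\phi_\tau(U-s)/E\phi_\tau(U-s)$. By Jensen's inequality this weight is at most $e^{C(1+s^2)}$. The variables $U$, $\mu(U)$ and $\nu(U)$ have bounded exponential moments, so their $L^3$ norms under $E_s$ are at most $C(1+s^2)$. Also

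$$\vartheta'(z)/r=-E_s\nu(U)+\tau^{-2}\operatorname{cov}_s\{\mu(U)+\nu(U)(U-s),\,U\}.$$

Hence $|\vartheta|+|\vartheta'|/r\le C(1+s^2)^3$.

Let $\bar\vartheta$ be the continuous function that equals $\vartheta$ on $|rz|\le R$ and is constant on either side. Then $\sup|\bar\vartheta|+\|\bar\vartheta'\|_1\le CR^C$. Since $U-W$ is sub-Gaussian, $\int|\vartheta-\bar\vartheta|\pi'\le Ce^{-cR^2}$. Compare the estimate $(\hat m'/\hat p)\circ\hat\pi^{-1}$ successively with $\bar\vartheta\circ\hat\pi^{-1}$, $\bar\vartheta\circ\pi^{-1}$ and $\vartheta\circ\pi^{-1}$. The total $L^1(0,1)$ error is at most

$$\|\hat m'-\bar\vartheta\hat p\|_1+\int|\bar\vartheta'|\,|\hat\pi-\pi|+\int|\vartheta-\bar\vartheta|\pi'.$$

The first term is at most $(1+\sup|\bar\vartheta|)\mathcal E+\int|\vartheta-\bar\vartheta|\pi'$. In the second, $|\hat\pi-\pi|\le\mathcal E$. ∎

The next lemma constructs a treatment effect that has a sizeable mean but is almost invisible through the instrument.

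**Lemma 5.** *Let $U\sim N(0,\sigma^2)$ and let $k$ be even. There is a function $g(u)=c_1\varphi_k(bu)+c_2\varphi_{k+1}(bu)$ with $|c_1|+|c_2|=1/2$ such that $D(z)=E[g(U)I\{rz+W>U\}]$ and $\bar g=Eg(U)$ satisfy*

$$ED(Z)=0,\qquad ED(Z)^2\le Ce^{-k\xi},\qquad\bar g^2\ge c(k+1)^{-1/2}e^{-k\delta}.$$

*Proof.* Let $D_j$ correspond to $\varphi_j(bu)$ in place of $g$. Lemma 1 and orthogonality give $D_j'=\alpha_1\lambda^je_j$, where $\alpha_1=\alpha/(\sigma b)\asymp r$. Since $D_j(-\infty)=0$,

$$E\varphi_j(bU)=\alpha_1\lambda^j\int e_j,\qquad ED_j(Z)=\alpha_1\lambda^j\int e_j\bar\Phi .$$

Put $Q_0=\int e_k$ and $Q_1=\int e_{k+1}(\Phi-1/2)$. By parity, $\int e_{k+1}=0$, $\int e_k\bar\Phi=Q_0/2$ and $\int e_{k+1}\bar\Phi=-Q_1$.

For $|t|<1$, the Hermite generating function and integration by parts give

$$\Lambda(t):=\int e^{tx^2/4}\varphi_k\,dx=\frac{b_k}{\sqrt{1-t}}\Big(\frac{1+t}{1-t}\Big)^{k/2},\qquad\int xe^{tx^2/4}\varphi_{k+1}\,dx=\frac{2\sqrt{k+1}}{1-t}\Lambda(t).$$

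Here $b_k$ is an absolute constant times $(k-1)!!/\sqrt{k!}\asymp(k+1)^{-1/4}$. Thus

$$Q_0=\rho^{1/4}\Lambda(\rho)\asymp(k+1)^{-1/4}r^{-1}e^{k\eta/2}.$$

Writing $\Phi(z)-1/2=\int_0^1z\phi(sz)\,ds$ and $t_s=\rho(1-2s^2)$,

$$Q_1=2\phi(0)\rho^{3/4}\sqrt{k+1}\int_0^1\frac{\Lambda(t_s)}{1-t_s}\,ds .$$

The integrand is positive. For $s^2\le(1-\rho)/\{4(k+1)\}$ it is at least $c\Lambda(\rho)/(1-\rho)$. Hence $Q_1\ge cQ_0/r$, and $\zeta=Q_0/(2\lambda Q_1)$ lies in $(0,C]$ by (S2).

Take $g(u)=\{\varphi_k(bu)+\zeta\varphi_{k+1}(bu)\}/\{2(1+\zeta)\}$. The choice of $\zeta$ makes $ED(Z)=0$. The Gaussian Poincaré inequality then gives $ED(Z)^2\le ED'(Z)^2\le C\lambda^{2k}$. Finally, $\bar g\asymp r\lambda^kQ_0\asymp(k+1)^{-1/4}e^{-k\delta/2}$. ∎

**Lemma 6.** *If $r'\le r$ and $1\le h'/r'\le h/r$, then $\mathcal M(r,h)\subset\mathcal M(r',h')$, with the same estimands.*

*Proof.* Multiply (1) by $s=r'/r\le1$. Using auxiliary randomness, write $sW=W'+W''$, where $W'$ and $W''$ are independent normal variables, independent of $U$, with variances $h'^2-r'^2$ and $s^2h^2-h'^2$. Put $U'=sU-W''$, so that $A=I\{r'Z+W'>U'\}$.

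The variable $U'$ has mean at most $B$ in absolute value and sub-Gaussian variance factor $s^2-h'^2\le1-h'^2$. Since $W'$ is independent of $(U,W'')$, the mean $E[Y_j\mid U',W']$ is affine in $W'$. The threshold $(U'-W')/r'=(U-W)/r$ is unchanged. ∎

The last two lemmas handle unknown weights. Lemma 7 bounds the information in a whole sample by that in one further observation, after a shared nuisance parameter is integrated out. Its averaging over sample sizes follows the idea of the pinning argument of Montanari (2008).

**Lemma 7.** *Let $\beta$ have a finitely supported prior that does not depend on $t$. Given $\beta$, let $O_1,O_2,\dots$ be independent with density $p_{t,\beta}$ and bounded scores $s_i=\partial_t\log p_{t,\beta}(O_i)$ satisfying $E[s_i\mid\beta]=0$. Let $I_n$ be the Fisher information for $t$ in the marginal law of $O_{1:n}$, and let $J_n=E(E[s_1\mid O_{1:n}])^2$. Then $I_n\le6nJ_{2n}$.*

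*Proof.* Both $I_l$ and $J_l$ are nondecreasing in $l$. Fix $l\ge2$. The marginal score is $\sum_{i\le l}\psi_i$, where $\psi_i=E[s_i\mid O_{1:l}]$. Define $\tilde\psi_1$ as $\psi_1$ with $O_2$ omitted from the conditioning, and $\tilde\psi_2$ as $\psi_2$ with $O_1$ omitted.

We have $E\tilde\psi_1\psi_2=E\tilde\psi_1s_2=0$, and likewise $E\psi_1\tilde\psi_2=0$. Given $(\beta,O_{3:l})$, the variables $\tilde\psi_1$ and $\tilde\psi_2$ are independent and identically distributed, so $E\tilde\psi_1\tilde\psi_2\ge0$. Therefore

$$E\psi_1\psi_2\le E(\psi_1-\tilde\psi_1)(\psi_2-\tilde\psi_2)\le E(\psi_1-\tilde\psi_1)^2=J_l-J_{l-1}.$$

So $I_l\le lJ_l+l^2(J_l-J_{l-1})$. Some $l\in(n,2n]$ has $J_l-J_{l-1}\le J_{2n}/n$, and for this $l$ we get $I_n\le I_l\le6nJ_{2n}$. ∎

**Lemma 8.** *Let $\Pi_0$ be uniform on $\{\pm K^{-1/2}\}^K$, and let $\Pi$ be a probability measure with $d\Pi/d\Pi_0\le e^{4n}$. For $2\le j\le n$, the seminorm $F_j(x)=(\int|x^\top v|^j\,\Pi(dv))^{1/j}$ satisfies $F_j(x)\le C\sqrt{n/K}\,\|x\|_2$. For independent $v,\tilde v\sim\Pi$,*

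$$\big(E|v^\top\tilde v|^j\big)^{1/j}\le C\big(n/K+\sqrt{j/K}\big).$$

*Proof.* Every function $f$ satisfies $\|f\|_{L^j(\Pi)}\le\|f\|_{L^n(\Pi)}\le e^4\|f\|_{L^n(\Pi_0)}$. Khintchine's inequality, $\|x^\top v\|_{L^p(\Pi_0)}\le\sqrt{p/K}\|x\|_2$, then gives the first claim. With Fubini's theorem it also gives $\int F_j\,d\Pi_0\le\sqrt{j/K}$.

As a function of the signs $\sqrt Kv$, the map $F_j(v)$ is convex and $C\sqrt n/K$-Lipschitz. Convex concentration yields $\|F_j\|_{L^n(\Pi_0)}\le\sqrt{j/K}+Cn/K$. The quantity to be bounded is $\|F_j\|_{L^j(\Pi)}$, so the first inequality of the proof completes the argument. ∎

## Proof of Proposition 1

All our lower bounds use the following family. Given $g$ with $|g|\le1/2$ and $t\in[-1,1]$, let $P_t$ have $U\sim N(0,\sigma^2)$, let $Y_0$ be an independent fair sign, and let $Y_1\in\{\pm1\}$ have conditional mean $tg(U)$ given the other variables. Define $D$ from $g$ as in Lemma 5, so that $|D|\le\pi/2$. Without misreporting,

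$$\chi^2(P_t,P_0)=t^2E[D(Z)^2/\pi(Z)].\tag{S7}$$

For $h=r$, take $t=1$ and $g(u)=\frac12I\{u>rT\}$, where $T=\{2\sigma^2\log n/(1+r^2)\}^{1/2}$. Then $|D(z)|\le\frac12\bar\Phi(rT/\sigma)I\{z>T\}$, and $\pi(z)\ge1/2$ for $z>T$. So (S7) is at most $e^{-r^2T^2/\sigma^2-T^2/2}=1/n$. The two values of the ATE differ by $\frac12\bar\Phi(\sqrt{L_0})\ge c(1+L_0)^{-1/2}e^{-L_0/2}$. The two-point bound completes the proof. ∎

## Proof of Theorem 1

**(i) Upper bound.** By (A1), (A3) and (S4), $\operatorname{var}(\hat\gamma_k)\le E[Y_0^2+Y_1^2]\,Ew_k(Z)^2/n\le C(k+1)/n$. The choice of $N$ gives $e^{N\xi}\le n$ and $L-\delta\le N\delta\le L$. So Lemma 3 yields

$$E\|\hat m'-m'\|_1^2\le e^{-L+C\sqrt{1+L}}.$$

The function $\pi$ is the case $(Y_0,Y_1)=(0,1)$ of $m$, and $E[A^*\mid Z]=\varepsilon_0+(1-\varepsilon_0-\varepsilon_1)\pi(Z)$. The series for $A^*$ therefore estimates $(1-\varepsilon_0-\varepsilon_1)\pi'$ with the same bound. This target is nonnegative and has integral at least $1/2$. Taking absolute values and rescaling thus multiplies the $L^1$ error by at most four. Now apply Lemma 4 with $R$ a large multiple of $\sqrt{1+L}$.

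**(ii) Lower bound.** Let $k$ be the smallest even integer with $k\xi\ge\kappa\log n$. Use the family $P_t$ with $g$ from Lemma 5. Then

$$ED(Z)^2\le Cn^{-\kappa},\qquad\bar g^2\ge c(1+L)^{-1/2}e^{-\kappa L}.$$

If $\bar\varepsilon>0$, set $\varepsilon_0=\varepsilon_1=\bar\varepsilon$. Given $Z$, each of the four values of $(A^*,Y)$ has probability at least $\bar\varepsilon/2$ under $P_0$. Under $P_t$ this probability changes by at most $|tD(Z)|$. Hence $\chi^2(P_t,P_0)\le Ct^2/n$.

If $\bar\varepsilon=0$, note that $\pi(z)=\Phi(rz/\sqrt{1-r^2})\ge ce^{-r^2z^2/(1-r^2)}\ge cn^{1-\kappa}$ when $z^2\le2\log n$. The complementary event has probability at most $2/n$, and $D^2/\pi\le1$. So (S7) is again at most $Ct^2/n$.

Under $P_t$ we have $P(A=1)=1/2$ and $E[\Delta A]=tED(Z)=0$. Therefore

$$\theta_{\rm ATE}=t\bar g,\qquad\theta_{\rm ATU}=2t\bar g,\qquad\theta_{\rm ASG}=-2t\bar g.\tag{S8}$$

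The two-point bound with a small constant $t$ proves the result for these three targets. For the ATT, replace $(Z,W,U,Y_0,Y_1)$ by $(-Z,-W,-U,Y_1,Y_0)$, which exchanges the treated and untreated groups. The bound for the MTE curve follows because its integral is the ATE. ∎

## Proofs of Corollaries 1 and 2

As $r\to0$, we have $\kappa\to1$ and

$$L=\frac{\delta\log n}{\xi}\sim\log\frac{1+h^2}{1-h^2}\cdot\frac{\log n}{\log(1/r^2)}.$$

By Theorem 1, $R_n\to0$ exactly when $L\to\infty$, and then $\log R_n\sim-L$. This proves Corollary 1.

For Corollary 2 we use Lepski's method. Fix a finite grid in $(r,1)$ and $\epsilon'>0$. For each grid point $h'$, form the interval of radius $n^{-a(r,h')/2+\epsilon'}$ around the estimate tuned to $(r,h')$. Intersect these intervals in increasing order of $h'$, and report a point of the last nonempty intersection.

By Lemma 6, Theorem 1 and Markov's inequality, all intervals with $h'\le h$ contain $\theta$ with probability tending to one, uniformly over $h$ and $\mathcal M(r,h)$. On this event the reported point lies in each of them. Let the grid become dense and $\epsilon'\to0$ sufficiently slowly. Continuity of $a(r,\cdot)$ completes the proof. ∎

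## Proof of Theorem 2

Write $S=\beta^\top G$ and $\ell=\log n/\log(K/n)$. Note that $\ell=o(\log n)$.

### (i) Upper bound

Here $\ell\to\infty$ and $K=n^{1+o(1)}$. Call an event *likely* if its probability is $1-O(n^{-1/2})$, uniformly over the model. The estimates are clipped and the claimed risk is $n^{-o(1)}$, so we may restrict attention to likely events. Split the sample into three parts of size $n_1=\lfloor n/3\rfloor$.

*Step 1: the score.* From the first part compute $\hat\beta=n_1^{-1}\sum_iA_iG^{(i)}$, where $G^{(i)}$ is the genotype vector of person $i$. Let $\hat v=\hat\beta/\|\hat\beta\|_2$, $Z=\hat v^\top G$ and $r=\hat v^\top\beta$. Put $\bar\phi=E\phi_h(U)\asymp1$. The following statements are likely:

$$\beta^\top\hat\beta=h^2\bar\phi+o(1),\qquad\|\hat\beta\|_2^2\asymp K/n,\qquad\|\hat\beta\|_\infty\le C\sqrt{\log n/n}.$$

For the first, Berry–Esseen and $ES^2=h^2$ give $E[SI\{S>u\}]\to h^2\phi_h(u)$ uniformly in $u$. Then apply Chebyshev's inequality to $n_1^{-1}\sum A_iS_i$.

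For the second, expand the square. The diagonal terms equal $K/n_1$ times an average of bounded variables with mean $P(A=1)+o(1)\ge c$. Since $\|E[AG]\|_2\le1$, the off-diagonal terms have mean in $[0,1]$ and variance $O(K/n^2+1/n)$.

For the third, $|E[AG_j]|\le B\,P(|S-U|\le B^2/\sqrt K)\le C/\sqrt K$ by Berry–Esseen. Then apply Hoeffding's inequality and a union bound.

It follows that $r^2\asymp n/K$ and $\|\hat v\|_\infty\le n^{-1/2+o(1)}$. Condition on the first part from now on.

*Step 2: a normal comparison.* Let $P^\circ$ be the law obtained by replacing $(Z,S)$ with a centred normal pair of the same covariance. With $W=S-rZ$, this law belongs to $\mathcal M(r,h)$. By Berry–Esseen, its scalar estimands differ from the true ones by $O(K^{-1/2})$.

Let $w$ have compact support and total variation ${\rm TV}(w)$. Conditioning on $(U,Y_0,Y_1)$ and applying Berry–Esseen to quadrants gives

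$$|E[Yw(Z)]-E^\circ[Yw(Z)]|\le n^{-1/2+o(1)}\,{\rm TV}(w).\tag{S9}$$

The same holds with $A$ in place of $Y$.

*Step 3: estimating $r$.* We have $E^\circ[AZ]=r\bar\phi$. Truncating $Z$ at $n^{1/4}$ and using (S9) and Chebyshev's inequality, it is likely that the mean $\overline{AZ}$ over the second part is within $n^{-1/4+o(1)}$ of $r\bar\phi$. Since $r=n^{-o(1)}$, Step 1 gives

$$\hat r^2:=h^2\,\overline{AZ}/\|\hat\beta\|_2=(1+o(1))r^2 .$$

Fix a small $\epsilon>0$, and set $r'=(1-\epsilon)\hat r$ and $h'=(1-2\epsilon)h$. By Lemma 6, $P^\circ\in\mathcal M(r',h')$ for large $n$. Condition on the second part, and define $\xi,\delta,e_k,w_k$ from $(r',h')$.

*Step 4: the series.* On the third part use (5) with

$$N=\lfloor(1-\epsilon)\log n/\xi\rfloor=(1-\epsilon+o(1))\ell,$$

and set each $w_k$ to zero outside $|z|\le2\sqrt{\log n}$. On this interval, (S5) gives $|e_k(z)|\le C\{2/(1-t)\}^{k/2}n^{1-t}$ for every $t\in(1/2,1)$. As $N=o(\log n)$, all $e_k$ with $k\le N+1$ are bounded there by $n^{o(1)}$. By (S4) and the recurrences, the truncated weights have supremum and total variation at most $n^{o(1)}$.

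Under $P^\circ$, truncation changes $\gamma_k^\circ=E^\circ[Yw_k(Z)]$ by at most $C\sqrt{k+1}/n$, by the Cauchy–Schwarz inequality. Together with (S9), this gives $E(\hat\gamma_k-\gamma_k^\circ)^2\le n^{-1+o(1)}$ for $k<N$. The same holds for the coefficients of $A$.

Since $e^{N\xi}\le n^{1-\epsilon}$, Lemmas 3 and 4 applied to $P^\circ$ bound the risk by

$$e^{-N\delta+C\sqrt{N+1}}=\exp\Big\{-(1-\epsilon+o(1))\,\ell\log\frac{1+h'^2}{1-h'^2}\Big\}.$$

Letting $\epsilon\to0$ proves the upper bound.

### (ii) Lower bounds

Put $q_0=C_0\max(n/K,n^{-1/2})$ for a large constant $C_0$, and set $r^2=h^2q_0\to0$. Let $k$ be the smallest even integer with $k\xi\ge\log n$, and take $g$ from Lemma 5. Generate $(U,Y_0,Y_1)$ as under $P_t$, and $A$ from (6) with $\beta=hv$ and $v\sim\Pi_0$. By Berry–Esseen, (S8) holds up to $O(K^{-1/2})$ for every $v$. We bound the information for $t$, uniformly in $|t|\le1$.

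Let $p(s)=\Phi(s/\sigma)$ and $d(s)=E[g(U)I\{U<s\}]$, so that $|d|\le p/2$. For $y=\pm1$,

$$P(A=1,Y=y\mid G,\beta)=\{p(S)+ytd(S)\}/2 .$$

The probabilities for $A=0$ do not involve $t$. Let $\Pi$ be the posterior of $v$ given $2n-1$ observations. For a new genotype vector $G$, write $\langle d\rangle=\int d(hv^\top G)\,\Pi(dv)$, and define $\langle p\rangle$ likewise. In the notation of Lemma 7,

$$J_{2n}=E\sum_{y=\pm1}\frac{\langle d\rangle^2/4}{(\langle p\rangle+yt\langle d\rangle)/2}\le2E\frac{\langle d\rangle^2}{\langle p\rangle}.\tag{S10}$$

*Step 1: the posterior.* Given the genotypes, the responses take at most $4^{2n}$ values. The chance of observing a value whose marginal probability is below $e^{-4n}$ is at most $4^{2n}e^{-4n}\le e^{-n}$. Outside this event $d\Pi/d\Pi_0\le e^{4n}$, because the likelihood is at most one. So Lemma 8 applies.

*Step 2: the denominator.* Given $\Pi$, we have $EF_2(G)^2=1$. Lemma 8 and convex concentration give $F_2(G)^2\le C\{1+(n/K)\log n\}$ with probability $1-O(1/n)$. At least half the mass of $\Pi$ satisfies $|v^\top G|\le\sqrt2F_2(G)$. So on this event $\langle p\rangle\ge ce^{-C(n/K)\log n}$. The ratio in (S10) is always at most one, and hence

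$$J_{2n}\le C/n+Ce^{C(n/K)\log n}E\langle d\rangle^2.\tag{S11}$$

*Step 3: normal approximation of the numerator.* Let $v,\tilde v$ be conditionally independent draws from $\Pi$, and put $\Gamma(x,y)=d(hx)d(hy)$. Then $E\langle d\rangle^2=E\,\Gamma(v^\top G,\tilde v^\top G)$. Let $\Psi(q)$ be the mean of $\Gamma$ at a standard normal pair with correlation $q$.

We have $d'=g\phi_\sigma$ and $2\varphi_k'=\sqrt k\varphi_{k-1}-\sqrt{k+1}\varphi_{k+1}$. So the derivatives of $\Gamma$ up to order six are bounded by $M=C(k+1)^3$. Since $v_j^2=\tilde v_j^2=1/K$,

$$(v_j\partial_x+\tilde v_j\partial_y)^3\Gamma=\frac{v_j\Gamma_1+\tilde v_j\Gamma_2}K,\qquad\Gamma_1=\Gamma_{xxx}+3\Gamma_{xyy},\quad\Gamma_2=\Gamma_{yyy}+3\Gamma_{xxy}.$$

Fix $v,\tilde v$, and follow Lindeberg's method by replacing the $G_j$ with standard normal variables one at a time. By Taylor expansion, the difference at step $j$ is

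$$\frac{EG_j^3}{6K}\,E\big[v_j\Gamma_1(X_j)+\tilde v_j\Gamma_2(X_j)\big]+O(M/K^2),$$

where $X_j$ is the partly replaced sum without its $j$th term. The same replacement argument, stopped at third order, shows that $E\Gamma_i(X_j)$ is within $CM/\sqrt K$ of its value at the fully normal sum. That value does not depend on $j$. Summing over $j$,

$$\big|E_G\Gamma(v^\top G,\tilde v^\top G)-\Psi(v^\top\tilde v)\big|\le\frac{CM}K\Big(1+\Big|\sum_jv_jEG_j^3\Big|+\Big|\sum_j\tilde v_jEG_j^3\Big|\Big).$$

Unconditionally, each of $v$ and $\tilde v$ has law $\Pi_0$. So the right side has mean at most $CM/K$.

*Step 4: the normal term.* The Hermite expansion of $d(h\,\cdot)$ shows that $\Psi$ is a power series with nonnegative coefficients. For $|q|\le q_0=r^2/h^2$, Lemma 5 therefore gives

$$|\Psi(q)|\le\Psi(q_0)=ED(Z)^2\le C/n .$$

Apply Lemma 8 with $j=\lceil\log n\rceil$, noting that $\sqrt{j/K}\le C\max(n/K,n^{-1/2})$. For large $C_0$, Markov's inequality gives $P(|v^\top\tilde v|>q_0)\le2/n$. Since $|\Psi|\le1$, we conclude that $E\langle d\rangle^2\le C(k+1)^3/n$.

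*Step 5: conclusion.* By (S11) and Lemma 7, $I_n\le C(k+1)^3e^{C(n/K)\log n}$. The van Trees inequality, (S8) and Lemma 5 give

$$R_{n,K}\ge c(k+1)^{-7/2}\exp\{-k\delta-C(n/K)\log n\}-C/K\tag{S12}$$

for the ATE, ATU and ASG. Replacing $(\beta,U,Y_0,Y_1)$ by $(-\beta,-U,Y_1,Y_0)$ gives the same bound for the ATT.

If $\log K/\log n\to1$, then eventually $q_0=C_0n/K$. So $k=(1+o(1))\ell$ and $\delta\to\log\frac{1+h^2}{1-h^2}$. Also $(n/K)\log n=\ell\,(n/K)\log(K/n)=o(\ell)$. Thus (S12) matches the upper bound, which proves part (i).

If $\liminf\log K/\log n>1$, then $\xi\ge c\log n$, so $k$ is bounded, and $(n/K)\log n\to0$. The right side of (S12) then stays away from zero, which proves part (ii). ∎
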